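# Sensor Limits of Belief Space Planning via Mixed-Integer Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Verhagen, Liang, and Tumova showed that Risk Signal Temporal Logic (RiSTL) planning in Gaussian belief space, under maximum likelihood observations, is exactly a mixed-integer convex program (MICP) when the measurement information is piecewise concave. We ask how far this hypothesis can be weakened if arbitrary belief parameterizations and convex constraints are allowed. Consider an isotropic single integrator on a compact convex workspace, with process noise variance $w$ and a $C^2$ measurement variance $v\ge w/5$. We prove that an exact MICP exists for all horizons, specifications, and initial beliefs if and only if $1/(v+w/4)$ is concave. Beyond this threshold, let $\theta_v$ be the least $\theta$ for which $1/(v+\theta)$ is concave, and let $k$ count the eigenvalues of the noise-free output covariance below $\theta_v$. If $\theta_v$ is finite and not an eigenvalue, then representing the robustness of a sufficiently loose terminal uncertainty bound within $\delta$ takes exactly $\frac k2\log_2(1/\delta)+O(1)$ integer variables. The number $k$ grows linearly with the horizon at an explicit rate. In particular, the classical light-dark domain with process noise has no exact MICP in general.

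## I. Introduction

A robot whose sensors work better in some places than in others must decide where to measure. For example, *a vehicle may have to approach a beacon often enough to keep its position variance below a limit*. RiSTL expresses such tasks through predicates on the belief [2], [3]. The resulting optimization problems are usually non-convex.

Han et al. [1] recently gave an MICP with exactly the same feasible inputs and robustness margins as the original problem. They describe the belief by its precision and relax the filter update, following [4]; see also [5]. They require the measurement information to be a maximum of finitely many concave functions. This excludes the original light-dark domain [6], where the noise variance grows quadratically with the distance from the light. They leave open whether the restriction comes from the information form or from the planning problem itself.

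Two lines of work supply our tools. The theory of MICP representability provides the midpoint lemma [7], and shows that compact representable sets are finite unions of convex sets [8]. In experimental design with correlated noise, Liu et al. [9] and Pázman et al. [10] obtain convex relaxations by splitting a multiple of the identity off a covariance matrix. We apply their splitting to the covariance of the outputs along a trajectory. Our main finding is that, for a single integrator, no other reformulation handles more sensors than this one, within the class described next.

We make three contributions.

1. We extend the MICP of [1] to a strictly larger class of sensors (Theorem 1).
2. We prove that the extension is the largest possible for single integrators with diagonal noise (Theorem 3). Here each measurement variance is $C^2$ or of a multi-light type, and is at least one fifth of the process noise variance.
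3. We count the integer variables needed beyond the threshold (Theorem 2). Under nondegeneracy conditions, the count is tight for a terminal uncertainty predicate on an isotropic single integrator. It is nearly tight for a terminal risk predicate on a linear system with a scalar measurement channel. For isotropic single integrators, we also give a lower bound that is uniform in the horizon and concerns satisfaction alone (Theorem 4).

## II. Preliminaries

### A. Gaussian Belief Dynamics

We use the system $x_{t+1}=A_tx_t+B_tu_t+\omega_t$, $y_t=H_tx_t+\nu_t$ of [1]. The process noise has covariance $W_t\succ0$, and we take $H_t$ to have full row rank. Under maximum likelihood observations, the belief evolves from $(\mu_0,\Sigma_0)$, with $\Sigma_0\succ0$, by
$$
\mu_{t+1}=A_t\mu_t+B_tu_t,\qquad
\Sigma_{t+1}^{-1}=(A_t\Sigma_tA_t^\top+W_t)^{-1}+H_{t+1}^\top V(q_{t+1})^{-1}H_{t+1}. \tag{1}
$$
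The measurement covariance $V\succ0$ depends continuously on the position $q_t=E\mu_t$, where $E$ is a fixed matrix.

An input $u$ is *admissible* if $q_1,\dots,q_T$ lie in a workspace $X$, which is compact and convex with nonempty interior. We assume that each $EB_t$ is invertible. Then $u\mapsto q=(q_1,\dots,q_T)$ is an affine bijection.

For fixed inputs, let $\Pi_t$ be the unconditional covariance of $x_t$. Let $K_t$ be the covariance of the noise-free outputs $(H_1x_1,\dots,H_tx_t)$, and let $C_t$ be the cross-covariance of $x_t$ with them. These matrices do not depend on $u$, and $K_t\succ0$. Since (1) computes a Gaussian conditional covariance,
$$
\Sigma_t=\Pi_t-C_t\big(K_t+\operatorname{diag}(V(q_1),\dots,V(q_t))\big)^{-1}C_t^\top. \tag{2}
$$

A *single integrator* has $A_t=H_t=E=I$ and $W_t=W$. It is *isotropic* if $W=wI$ and $V=v(q)I$.

### B. Belief Space Risk Signal Temporal Logic

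The risk, uncertainty, and control-magnitude predicates of [1] have the values
$$
N^\top\mu_t-D-\kappa\sqrt{2N^\top\Sigma_tN},\qquad \varepsilon-\operatorname{tr}\Sigma_t,\qquad u_{\max}-\|u_t\|_2,
$$
with $N\neq0$ and $\kappa>0$. A specification $\varphi$ is a time-bounded formula in positive normal form. Its robustness $\rho(u)$ is a finite nested minimum and maximum of predicate values. We write $p_{\rm unc}$ for the uncertainty predicate.

## III. Problem Formulation

### A. Exact and Approximate Formulations

For $\delta\ge0$, let
$$
\mathcal F_\delta=\{(u,\eta): u\text{ is admissible},\ 0\le\eta\le\rho(u)-\delta\}.
$$

**Definition 1.** An *MICP with $n$ integer variables* is a closed convex set of points $(u,\eta,y,z)$, where $z\in\mathbb R^n$ and $y$ has any finite dimension. Its feasible set $\mathcal S$ consists of the pairs $(u,\eta)$ that extend to a point with $z\in\mathbb Z^n$. It is *$\delta$-accurate* if $\mathcal F_\delta\subseteq\mathcal S\subseteq\mathcal F_0$, and *exact* if this holds with $\delta=0$.

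Exactness is the property proved in [1, Lemma 3]. The variables $y$ may encode any parameterization of the belief, and the integer variables may be unbounded.

**Problem 1.** Find the least number $n(\delta)$ of integer variables in a $\delta$-accurate MICP. In particular, decide when an exact MICP exists.

Terms $O(1)$ refer to $\delta\to0$ and may depend on the instance, including $T$. We use two known facts.

**Lemma 1** ([7], [8]).

(a) If $\mathcal S$ contains $m$ points whose pairwise midpoints lie outside $\mathcal S$, then $n\ge\log_2m$.

(b) A union of $m$ compact convex sets is the feasible set of an MICP with $\lceil\log_2m\rceil$ binary variables.

*Proof.* For (a), two integer vectors that agree modulo 2 have an integer midpoint. For (b), label the sets by distinct vertices of a cube and take the convex hull of the labeled sets. ∎

### B. Sensor Models

A symmetric matrix function $M$ on $X$ is *piecewise concave* if there are finitely many continuous matrix-concave pieces $M^{(i)}\preceq M$, on compact convex domains $X_i\subseteq X$, such that at every point of $X$ some piece equals $M$. The hypothesis of [1] implies that $V^{-1}$ is piecewise concave.

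**Definition 2.** A scalar variance $v>0$ is *regular* in either of two cases:

- $v$ is $C^2$.
- $1/v=\max_i m_i$ for finitely many $C^2$ functions $m_i$, each of which is constant or satisfies $\nabla^2(1/m_i)\succ0$ wherever it attains the maximum.

Its *concavity deficit* $\theta_v\in[0,\infty]$ is the infimum of all $\theta\ge0$ such that
$$
(v+\theta)\nabla^2v\succeq2\nabla v\nabla v^\top \tag{3}
$$
at every interior point of $X$ near which $v$ is $C^2$.

Functions called $C^2$ on $X$ are taken to be $C^2$ on a neighborhood of $X$. Inequality (3) says that $\nabla^2(v+\theta)^{-1}\preceq0$. It forces $\nabla^2v\succeq0$, so it persists when $\theta$ increases. For $C^2$ sensors, $\theta_v$ is therefore the least shift that makes $1/(v+\theta)$ concave. Both sensors in the experiments of [1] are regular with $\theta_v=0$.

**Lemma 2.** If $v$ is regular and $\theta>\theta_v$, then $1/(v+\theta)$ is piecewise concave.

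*Proof.* The $C^2$ case is immediate. In the other case, let $Y_i$ be the closure of the interior of $\{q\in X:m_i=1/v\}$. When finitely many closed sets cover $X$, the union of their interiors is dense in $X$. Hence the $Y_i$ cover $X$.

A constant $m_i$ with $Y_i\ne\emptyset$ gives a constant piece. Otherwise, put $v_i=1/m_i$ and choose $\theta'\in(\theta_v,\theta)$. By continuity, $v_i$ satisfies (3) with $\theta'$ on $Y_i$. Since $\nabla^2v_i\succ0$ there, it satisfies (3) strictly with $\theta$.

So each point of $Y_i$ is the center of a closed ball on which $m_i>0$ and $1/(v_i+\theta)$ is concave. Finitely many of these balls cover $Y_i$. Their intersections with $X$ serve as domains, because $v_i\ge v$ on them. ∎

## IV. Mixed-Integer Convex Reformulation

### A. Shifted Information Form

Fix a matrix $\Theta\succeq0$ such that $R_T:=K_T-I_T\otimes\Theta\succ0$. Then $R_t:=K_t-I_t\otimes\Theta\succ0$ for all $t\le T$. Define
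$$
M_t=(V(q_t)+\Theta)^{-1},\qquad G_t=C_tR_t^{-1},\qquad P_t=\Pi_t-C_tR_t^{-1}C_t^\top .
$$
As in [9], Woodbury's identity turns (2) into
$$
\Sigma_t=P_t+G_t\big(R_t^{-1}+\operatorname{diag}(M_1,\dots,M_t)\big)^{-1}G_t^\top. \tag{4}
$$
The constant $P_t$ can have negative eigenvalues. For this reason, convexity of the risk predicates needs an additional condition.

**Theorem 1** (Shifted formulation). Suppose that $R_T\succ0$, that $(V+\Theta)^{-1}$ is piecewise concave, and that
$$
3\Sigma_t+P_t\succeq0\quad\text{for }1\le t\le T\text{ and all admissible inputs.} \tag{5}
$$
Then every specification has an exact MICP. Condition (5) is needed only if risk predicates occur.

*Proof.* The inequality $\rho\ge\eta$ is a finite disjunction of conjunctions of predicate constraints. Fix one conjunction, and fix one piece $i_t$ for each $t$. Introduce variables $\hat M_t$ with the convex constraints
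$$
q_t\in X_{i_t},\qquad 0\preceq\hat M_t\preceq M^{(i_t)}(q_t). \tag{6}
$$
Let $\hat\Sigma_t$ be (4) evaluated at $\hat M$. Impose $\eta\ge0$ and the chosen predicate constraints, with $\hat\Sigma_t$ in place of $\Sigma_t$.

Since $\hat M_t\preceq M_t$, we have $\hat\Sigma_t\succeq\Sigma_t$. So every solution projects into $\mathcal F_0$. Conversely, every point of $\mathcal F_0$ arises from some conjunction and some pieces, with $\hat M_t=M_t$. The solution sets are compact. By Lemma 1(b), it remains to show that they are convex.

The matrix inverse is matrix-convex, so $\operatorname{tr}\hat\Sigma_t$ is convex in $\hat M$. For a risk predicate at time $t\ge1$, put $a=N^\top P_tN$ and $b=G_t^\top N$. If $b=0$, the variance is constant. Otherwise $N^\top\hat\Sigma_tN=a+1/\ell(\hat M)$, where
$$
\ell(\hat M)=\min\big\{\xi^\top\big(R_t^{-1}+\operatorname{diag}(\hat M_1,\dots,\hat M_t)\big)\xi:\ b^\top\xi=1\big\}.
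$$
This function is positive, concave, and nondecreasing. The function $\psi(\ell)=\sqrt{a+1/\ell}$ is decreasing, and
$$
\psi''(\ell)=\frac{3+4a\ell}{4\ell^4\psi(\ell)^3}. \tag{7}
$$
Condition (5) gives $3+4a\ell(M)\ge0$. Since $0<\ell(\hat M)\le\ell(M)$, also $3+4a\ell(\hat M)\ge0$. Thus, on (6), $\ell$ takes values in an interval where $\psi$ is convex and decreasing. Hence $\psi\circ\ell$ is convex. ∎

For $\Theta=0$, the matrix $P_t$ is a conditional covariance, so (5) holds. This case covers the sensors of [1].

### B. Single Integrators

**Lemma 3.** For a single integrator and $\Theta=W/4$, we have $R_T\succ0$ and $P_t\succeq-W/2$. If also $V\succeq W/5$, then $3\Sigma_t+P_t\succ0$ for $t\ge1$.

*Proof.* Let $\tilde x_t$ be a Gaussian random walk with initial covariance $\Sigma_0+W/2$ and step covariance $W$. Put $\tilde y_t=(\tilde x_{t-1}+\tilde x_t)/2$. From $\operatorname{Cov}(\tilde x_s,\tilde x_t)=\Sigma_0+(\min(s,t)+\tfrac12)W$, we get, for $1\le s\le t$,
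$$
\operatorname{Cov}(\tilde y_s,\tilde x_t)=\Sigma_0+sW,\qquad
\operatorname{Cov}(\tilde y_s,\tilde y_t)=\Sigma_0+sW-\mathbf 1_{s=t}\,W/4 .
$$
So $(\tilde y_1,\dots,\tilde y_t)$ has covariance $R_t$, and the cross-covariance of $\tilde x_t$ with it is $C_t$.

Each $\tilde y_t$ contains a new nondegenerate increment, so $R_T\succ0$. The conditional covariance of $\tilde x_t$ given $\tilde y_1,\dots,\tilde y_t$ is $P_t+W/2$, which is therefore positive semidefinite. Finally, $V\succeq W/5$ and (1) give $\Sigma_t^{-1}\prec6W^{-1}$, so $3\Sigma_t\succ W/2$. ∎

**Remark 1.** The proof identifies the appropriate belief variable. If each $\tilde y_t$ is observed with noise covariance $V(q_t)+W/4$, the posterior precision of $\tilde x_t$ is
$$
Z_t=(\Sigma_t+W/2)^{-1}.
$$
This is the precision half a prediction step ahead. Marginalizing $\tilde x_t$ out of $(\tilde x_{t+1},\tilde x_t)$ shows that $Z_{t+1}$ is the largest matrix satisfying
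$$
\begin{bmatrix}
W^{-1}+\tfrac14M_{t+1}-Z_{t+1}&\tfrac14M_{t+1}-W^{-1}\\
\tfrac14M_{t+1}-W^{-1}&Z_t+W^{-1}+\tfrac14M_{t+1}
\end{bmatrix}\succeq0 .
$$
This constraint has the same size as the block constraint of [1].

## V. Theoretical Analysis

We now prove lower bounds for all formulations in the sense of Definition 1. The first step is a standard packing argument.

**Lemma 4.** Let $s\mapsto u(s)$ be an affine map from a neighborhood of $0\in\mathbb R^k$ to admissible inputs. Suppose that $\rho(u(s))$ is $C^2$, is positive at $0$, and has a positive definite Hessian at $0$. Then $n(\delta)\ge\frac k2\log_2(1/\delta)-O(1)$. If $k\ge1$, no exact MICP exists.

*Proof.* On a small ball, $\rho(u(s))$ is bounded away from zero and is $\gamma$-strongly convex for some $\gamma>0$. Choose $\Omega(\delta^{-k/2})$ points of this ball at pairwise distances greater than $\sqrt{8\delta/\gamma}$.

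For small $\delta$, the pairs $(u(s),\rho(u(s))-\delta)$ lie in $\mathcal F_\delta$. At the midpoint of two of them, $\eta-\rho\ge\gamma\|s-s'\|^2/8-\delta>0$, so the midpoint is outside $\mathcal F_0$. Lemma 1(a) gives the bound. An exact MICP would be $\delta$-accurate for every $\delta$, which proves the last claim. ∎

### A. The Number of Integer Variables

A system has a *scalar channel* if $A_t,W_t,H_t,\Sigma_0$, and $V$ are compatibly block diagonal, and the first state block is observed by one scalar measurement of variance $v(q)$. The second block may be empty. Examples are single-output systems, and single or double integrators with independent axes and position measurements.

Let $N$ be supported on the first block. Then (2) gives
$$
F(q):=N^\top\Sigma_TN=F_0-c^\top\big(K+\operatorname{diag}(v(q_1),\dots,v(q_T))\big)^{-1}c. \tag{8}
$$
Here $F_0$ is a constant and $K$ is the $T\times T$ covariance of the noise-free outputs of the channel. The entry $c_t$ is the covariance of the $t$-th output with $N^\top x_T$. If the $A_t$ are invertible, all $c_t$ are nonzero for $N$ outside finitely many hyperplanes.

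Let $q^*$ be an interior point near which $v$ is $C^2$, and let $e$ be a direction. Write $\bar v,v',v''$ for the value and the first two derivatives of $s\mapsto v(q^*+se)$ at $0$. We call $(q^*,e)$ a *$\theta$-witness* if
$$
v'\ne0\quad\text{and}\quad(\bar v+\theta)v''<2v'^2 .
$$

**Lemma 5.** For $0\le\theta<\theta_v$, there are $\theta$-witnesses for all $\bar v$ in some open interval. Fix a witness and suppose that $g=(K+\bar vI)^{-1}c$ has no zero entry. Consider
$$
s\mapsto F(q^*+s_1e,\dots,q^*+s_Te).
$$
At $s=0$, its gradient is nonzero. Its Hessian has at least as many negative eigenvalues as $K$ has eigenvalues in $[0,\theta]$.

*Proof.* Since (3) fails, the strict inequality holds for some $(q^*,e)$. It persists when $q^*$ moves slightly along $e$. If $v'=0$, then $v''<0$, so such a move makes $v'\neq0$. Further moves sweep $\bar v$ through an interval.

Regard (8) as a function of the $T$ variances. At $(\bar v,\dots,\bar v)$, its first derivatives are $g_t^2$, and its second derivatives are $-2g_sg_t[(K+\bar vI)^{-1}]_{st}$. By the chain rule, the gradient in $s$ is $v'(g_t^2)_t\neq0$, and the Hessian is
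$$
\operatorname{diag}(g)\,\big[v''I-2v'^2(K+\bar vI)^{-1}\big]\,\operatorname{diag}(g). \tag{9}
$$
This matrix has the same inertia as the bracket. Each eigenvalue $\lambda\le\theta$ of $K$ gives the bracket the eigenvalue $v''-2v'^2/(\bar v+\lambda)<0$. ∎

**Theorem 2** (Eigenvalue count). Let $\varphi=\square_{[T,T]}\,p$, in one of two settings with regular $v$:

- **(U)** $p=p_{\rm unc}$, the system is an isotropic single integrator, and $\Sigma_0=\sigma_0I$.
- **(R)** $p$ is a risk predicate on a scalar channel, and all $c_t$ are nonzero.

Let $\varepsilon$ or $-D$ be large enough that $\rho>0$ whenever $q_1=\dots=q_T\in X$. Let $k$ be the number of eigenvalues of $K$ strictly below $\theta_v$. Then
$$
n(\delta)\ge\tfrac k2\log_2(1/\delta)-O(1).
$$
If $\theta_v$ is finite and is not an eigenvalue of $K$, then also
$$
n(\delta)\le\tfrac k2\log_2(1/\delta)+O(1)\ \text{ in (U)},\qquad
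n(\delta)\le\tfrac{k+1}2\log_2(1/\delta)+O(1)\ \text{ in (R)}.
$$

*Proof.* In (U), take $N$ to be the first coordinate vector. Then $\operatorname{tr}\Sigma_T=dF$, where $d$ is the state dimension, and $c_t=\sigma_0+tw>0$.

*(Lower bound.)* Assume $k\ge1$, and let $\theta<\theta_v$ be the $k$-th smallest eigenvalue of $K$. Each $g_t$ is a rational function of $\bar v$. It is not identically zero, since $\bar vg_t\to c_t$ as $\bar v\to\infty$. Hence some $\theta$-witness has all $g_t\neq0$.

By Lemma 5, the Hessian of $F$ is negative definite on a $k$-dimensional subspace. So is the Hessian of $\sqrt F$, since $\nabla^2\sqrt F\preceq\nabla^2F/(2\sqrt F)$. The other terms of $\rho$ are affine in $q$. Lemma 4 applies.

*(Upper bound.)* We grid only the concave directions, an idea used by Vavasis [11] for quadratic programs. Choose $\theta>\theta_v$ such that $[\theta_v,\theta]$ contains no eigenvalue of $K$. The spectral decomposition gives
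$$
K-\theta I=K_+-UU^\top,\qquad K_+=|K-\theta I|\succ0,\quad U\in\mathbb R^{T\times k}.
$$
Put $m_t=1/(v(q_t)+\theta)$. By (8),
$$
F_0-F=\max_\xi\ \big\{2c^\top\xi-\xi^\top\big(K_++\operatorname{diag}(m)^{-1}\big)\xi+\|U^\top\xi\|^2\big\}.
$$
The maximizer $\xi(q)$ is continuous in $q$, and hence bounded.

For $\zeta\in\mathbb R^k$, subtract $\|U^\top\xi-\zeta\|^2$ inside the braces. The new maximum is $F_0-F_\zeta(m)$, where
$$
F_\zeta(m)=F_0+\|\zeta\|^2-(c+U\zeta)^\top\big(K_++\operatorname{diag}(m)^{-1}\big)^{-1}(c+U\zeta).
$$
It follows that
$$
F\le F_\zeta\le F+\|U^\top\xi(q)-\zeta\|^2. \tag{10}
$$
By Woodbury's identity, as in (4), $F_\zeta$ extends to a convex nonincreasing function on $m\ge0$.

Given $\delta'>0$, let $\zeta$ range over a $\sqrt{\delta'}$-net of the values $U^\top\xi(q)$. It has $O(\delta'^{-k/2})$ points, and (10) gives $F\le\min_\zeta F_\zeta\le F+\delta'$.

By Lemma 2, we can impose (6) with scalar variables $\hat m_t$. In (U), each $\zeta$ and each choice of pieces give a compact convex set, defined by (6) and
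$$
0\le\eta\le\varepsilon-dF_\zeta(\hat m).
$$
For $\delta'=\delta/d$, the union of their projections lies between $\mathcal F_\delta$ and $\mathcal F_0$. The number of choices of pieces does not depend on $\delta$. Lemma 1(b) gives the bound.

In (R), the values of $F$ lie in a compact subinterval of $(0,\infty)$. On it, the square root is within $\delta'$ of the minimum of $O(\delta'^{-1/2})$ tangents. These tangents are increasing, have bounded slopes, and lie above the square root everywhere. Replace $\sqrt F$ by a tangent evaluated at $F_\zeta(\hat m)$, and take $\delta'$ to be a small multiple of $\delta$. This gives $O(\delta^{-(k+1)/2})$ compact convex sets with the required union. ∎

**Remark 2.** For a stable time-invariant channel started in its stationary covariance, $K$ is a Toeplitz matrix. Its symbol $S(\omega)$ is the spectral density of the noise-free output. If $S\ne\theta_v$ almost everywhere, Szegő's theorem [12] gives
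$$
\frac kT\to\frac1{2\pi}\big|\{\omega\in[-\pi,\pi]:S(\omega)<\theta_v\}\big| .
$$
So the cost per time step is set by the band of frequencies on which the signal is weaker than the concavity deficit.

### B. The Threshold for Single Integrators

For $\theta\in(w/4,\infty]$, define
$$
\beta(\theta)=\frac2\pi\arccos\sqrt{\frac{w}{4\theta}}\in(0,1].
$$

**Lemma 6.** Consider a scalar channel formed by one axis of a single integrator, with process noise variance $w$. For $\theta>w/4$, the number $k$ of eigenvalues of $K$ strictly below $\theta$ satisfies $|k-\beta(\theta)T|\le1$.

*Proof.* The first output has variance $\sigma_0+w$, and the later increments are independent with variance $w$. Thus
$$
K^{-1}=\Delta/w+e_1e_1^\top/(\sigma_0+w),
$$
where $\Delta$ is the Laplacian of the path on $T$ vertices. The eigenvalues of $\Delta$ are $4\cos^2(j\pi/2T)$ for $j=1,\dots,T$. Exactly $\lceil\beta(\theta)T\rceil-1$ of them exceed $w/\theta$. By interlacing, the rank-one term increases this count by zero or one. ∎

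**Theorem 3** (Sharp threshold). Consider a single integrator with $W=\operatorname{diag}(w_i)$ and $V=\operatorname{diag}(v_i(q))$, where each $v_i$ is regular.

(a) If $\theta_{v_i}\le w_i/4$ and $v_i\ge w_i/5$ for all $i$, then an exact MICP exists for every horizon, specification, and initial belief.

(b) If $\theta_{v_i}>w_i/4$ for some $i$, then for every diagonal $\Sigma_0$ and every $T>1/\beta(\theta_{v_i})$, some specification with a single risk predicate has no exact MICP. Here $\beta$ is evaluated with $w=w_i$.

*Proof.* (a) Fix $T$ and the initial belief, and take $\Theta=W/4+\epsilon I$. The strict inequalities of Lemma 3 persist for small $\epsilon>0$, because the admissible inputs form a compact set.

By Lemma 2, each diagonal entry of $(V+\Theta)^{-1}$ is piecewise concave. Choosing one piece for each entry and intersecting the domains shows that the whole matrix is piecewise concave. Theorem 1 applies.

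(b) Axis $i$ is a scalar channel with all $c_t>0$. Lemma 6 gives $k\ge1$. By Theorem 2, $n(\delta)\to\infty$, so no exact MICP exists. ∎

**Remark 3.** Some lower bound on $v_i$ is needed in (a), although we do not claim that $1/5$ is the best constant. Take one axis, $T=1$, and $v(q)=1/q-w/4$ on an interval where $0<v<w/12$. With $\Theta=w/4$, we have $M_1=q_1$, so $\theta_v\le w/4$. However,
$$
P_1=-\frac w4\cdot\frac{K_1}{K_1-w/4}<-\frac w4,\qquad 3\Sigma_1<3v<\frac w4 .
$$
By (7), $\sqrt{\Sigma_1}$ has a negative second derivative in $q_1$. Lemma 4 then excludes an exact MICP for a risk predicate with $-D$ large.

For sensors without diagonal structure, we have a weaker converse.

**Proposition 1.** Let $V$ be any $C^2$ sensor. Suppose that, for $T=1$, an exact MICP exists for every initial belief and every risk predicate. Then $(V+H_1W_0H_1^\top)^{-1}$ is matrix-concave.

*Proof.* By (2), $N^\top\Sigma_1N$ is a constant minus $c^\top(K_1+V(q_1))^{-1}c$. Here $c=H_1\Pi_1N$ can be any nonzero vector. If this quadratic form had a positive second derivative along a line at an interior point, Lemma 4 would apply with $k=1$ and $-D$ large. Hence $(K_1+V)^{-1}$ is matrix-concave. Now let $\Sigma_0\to0$. ∎

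Letting also $W_0\to0$ shows that, among $C^2$ sensors, concavity of $V^{-1}$ is the weakest hypothesis that works for all process noises. Any improvement of [1] in this class must use the size of $W$.

### C. A Lower Bound Uniform in the Horizon

The constants in Theorem 2 depend on $T$, and the theorem concerns formulations that represent the margin $\eta$. The next result has neither limitation.

**Theorem 4** (Soundness and near-completeness). Consider an isotropic single integrator with regular $v$ and $\theta_v>w/4$. For every $\beta'\in(0,\beta(\theta_v))$, there are $L,\sigma_0,\varepsilon$, and $\delta_0>0$ with the following property. Let $J\ge1$, $T=JL$, $\Sigma_0=\sigma_0I$, $0<\delta<\delta_0$, and
$$
\varphi=\bigwedge_{j=1}^J\square_{[jL,jL]}\,p_{\rm unc}.
$$
Suppose that every feasible input of an MICP satisfies $\varphi$, and that every admissible input with $\rho\ge\delta$ is feasible. Then the MICP has at least $\frac{\beta'T}{2}\log_2(1/\delta)$ integer variables.

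*Proof.* Choose $\theta\in(w/4,\theta_v)$ with $\beta(\theta)>\beta'$, and then $L$ with $\beta(\theta)L-2>\beta'L$. Fix a $\theta$-witness $(q^*,e)$. Let $\sigma_0>0$ solve $1/\sigma_0=1/(\sigma_0+w)+1/\bar v$. Put $\varepsilon=d\sigma_0$, where $d$ is the state dimension.

*(One block.)* Let $f(\sigma,s)$ be the variance per axis reached from $\sigma$ after visiting $q^*+s_1e,\dots,q^*+s_Le$. Then $f(\sigma_0,0)=\sigma_0$.

The entries of $g$ in Lemma 5 are the weights of the measurements in the Kalman estimate. They equal $\gamma_t\prod_{r>t}(1-\gamma_r)$ with gains $\gamma_t\in(0,1)$, so they are positive. By Lemmas 5 and 6, $\nabla_s^2f(\sigma_0,0)$ is negative definite on a subspace whose dimension $k$ satisfies $k-1>\beta'L$.

The gradient in $s$ is nonzero. After perturbing the subspace slightly, we may therefore give it orthonormal coordinates $(a,b)\in\mathbb R^{k-1}\times\mathbb R$ with $\partial_bf(\sigma_0,0)\ne0$.

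By continuity and the implicit function theorem, there are a ball $\mathcal B$ about $0$ in this subspace, an open interval $I\ni\sigma_0$, and $\gamma,r>0$ such that:

- all positions arising from $\mathcal B$ lie in $X$;
- $f(\sigma,\cdot)$ is $\gamma$-strongly concave on $\mathcal B$ for every $\sigma\in I$;
- for all $\sigma,\sigma'\in I$ and $\|a\|\le r$, some $(a,b)\in\mathcal B$ has $f(\sigma,(a,b))=\sigma'$.

None of these choices depends on $J$ or $\delta$.

*(Concatenation.)* Put $\sigma'=\sigma_0-\delta/d$. For small $\delta_0$, we have $\sigma'\in I$. Since $k-1>\beta'L$, we can also make $\delta_0$ so small that the ball $\|a\|\le r$ contains a set $\mathcal A$ of at least $\delta^{-\beta'L/2}$ points at pairwise distances greater than $\sqrt{8\delta/\gamma}$.

For each starting variance $\sigma\in\{\sigma_0,\sigma'\}$ and each $a\in\mathcal A$, fix a block $(a,b)\in\mathcal B$ that ends at variance $\sigma'$. Every word in $\mathcal A^J$ then defines an admissible input with $\rho=\delta$. All these inputs are feasible.

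Take two distinct words, and let $j$ be the first block in which they differ. The midpoint of their inputs agrees with both before that block, so all three enter it with the same variance. By strong concavity, the midpoint ends the block with variance greater than $\sigma'+\delta\ge\sigma_0$. It violates $\varphi$ and is not feasible. Lemma 1(a) gives $n\ge J\log_2|\mathcal A|$, which is the claim. ∎

## VI. Examples

We apply the results to two isotropic single integrators.

*1) Information that is nowhere concave.* Let $\ell$ be a nonconstant affine function with $0<\ell\le20/(9w)$ on $X$, and let $v=1/\ell-w/4$. The information $1/v=\ell/(1-w\ell/4)$ is strictly convex along $\nabla\ell$. It is concave on no open set, so it is not a finite maximum of concave functions, and [1] does not apply. However, $v\ge w/5$ and $1/(v+w/4)=\ell$. Theorem 1 and Lemma 3 give an exact MICP with a single sensor piece.

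*2) The light-dark domain.* Let $v=a+br^2$ with $a,b>0$, where $r$ is the distance to a point or a hyperplane. Let $\bar r$ be the largest value of $r$ on $X$. Condition (3) reads $\theta\ge3br^2-a$, so
$$
\theta_v=\max\{0,\ 3b\bar r^2-a\}.
$$
The hypothesis of [1] requires $3b\bar r^2\le a$. For $a\ge w/5$, Theorem 3 shows that exact MICPs exist for all tasks precisely when
$$
3b\bar r^2\le a+w/4 .
$$
For a point light in the plane and $a=w/4$, this doubles the largest permitted area of the workspace.

The benchmark of [6] has $b=1/2$ and a goal at distance $5$ from the light. Add process noise $w\in(0,1]$ and take $a\le1$. Then $\theta_v\ge36.5$ and $\beta(\theta_v)>0.94$. Some task with $T=2$ already has no exact MICP, and the tasks of Theorem 4 need at least $0.47\,T\log_2(1/\delta)$ integer variables.

## VII. Conclusion

For diagonal single integrators with regular sensors and $v_i\ge w_i/5$, the hypothesis of [1] can be weakened by adding a quarter of the process noise to the measurement noise. No parameterization or encoding goes further. Beyond that point, the spectrum of the output covariance governs the number of integer variables needed for approximation.

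The lower bounds concern formulations that preserve feasible plans, as the one in [1] does. They do not cover methods that only return an optimizer of one fixed cost. For non-diagonal $C^2$ sensors with $V\succeq W/5$ on a single integrator, we proved that concavity after a shift of $W/4$ is sufficient and that concavity after a shift of $W$ is necessary. The exact condition in that case remains open.
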